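# Reciprocity of pairwise transfer entropy in undirected Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imbalance between the transfer entropies from $X$ to $Y$ and from $Y$ to $X$ is commonly read as a direction of influence. Yet undirected networks also produce such imbalances, notably between hubs and low-degree nodes. We determine how large they can be in a stable first-order Gaussian autoregression with symmetric weights, when the full histories of source and target are used. For any two disjoint sets of nodes, the difference of the two transfer entropies is at most their sum multiplied by the spectral radius of the network. This constant is optimal and holds for every topology and every stable coupling strength. For single nodes, a second law survives at the edge of stability: each transfer entropy (in nats) is at most nine times the square root of the other. Star networks show that the square root cannot be improved. With an added term for instantaneous dependence, versions of both laws hold for the linear Granger causality between observables of any ergodic reversible finite Markov chain. In contrast, an undirected network of four binary nodes can have strictly one-way transfer entropy.

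## I. Introduction

Transfer entropy (TE) measures how much the history of one process improves the prediction of another [1]. For Gaussian variables it is equivalent to Granger causality [2, 3]. Much of its appeal comes from its asymmetry, which is used to separate senders from receivers. However, this is often done in models whose couplings have no direction, such as Ising dynamics on the human connectome [4] and proteins at thermal equilibrium [5]. To interpret such results, we need to know how much directionality undirected structure can generate.

Novelli et al. [6] identified one mechanism. They expanded the TE of a vector autoregressive (VAR) process to fourth order in the link weights, and found that it grows with the in-degree of the source and falls with that of the target. Hubs therefore appear to drive their neighbours even in undirected networks. A weak-coupling expansion cannot say how far this effect goes, or whether other motifs could make the transfer entirely one-way.

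Related studies have shown that time-reversal symmetry does not equalise the two TEs. Bhandari [7] gives a Gaussian example, and Jia [8] expresses the single-lag net TE of symmetric harmonic networks in terms of autocorrelations. Reversible nonlinear chains can have asymmetric [9] or even one-way [8] TE. Time-reversed Granger causality [10] discounts such effects by comparing a series with its reversal, but does not bound them. We are not aware of an earlier general bound on the TE in one direction by the TE in the other.

This work establishes such bounds for the VAR model of [6] with symmetric weights. Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of the weighted adjacency matrix, and let $\rho<1$ be its spectral radius. It is proved in Section III that any two disjoint sets of nodes satisfy

$$T_{X\to Y}\le \kappa\,T_{Y\to X},\qquad \kappa:=\max\Big\{\frac{1-\alpha}{1-\beta},\frac{1+\beta}{1+\alpha}\Big\}. \tag{1}$$

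Since $\kappa\le(1+\rho)/(1-\rho)$, it follows that

$$|T_{X\to Y}-T_{Y\to X}|\le\rho\,(T_{X\to Y}+T_{Y\to X}). \tag{2}$$

For single nodes there is also a bound with no network parameter:

$$T_{X\to Y}\le 9\sqrt{T_{Y\to X}}. \tag{3}$$

Section IV shows that the constant in (2) and the exponent in (3) are optimal. All three statements concern the TE with the full history of both source and target, whereas [6] keeps a single past value of the source. The bound (1) fails under that truncation (Section IV C).

The proof uses only covariances, so it also constrains Granger causality in nonlinear reversible systems. The TE itself obeys no such law in general nonlinear networks (Appendix D).

## II. Information-theoretic measures on undirected networks of coupled Gaussians

Consider the stationary process

$$Z(t+1)=Z(t)\,C+\varepsilon(t), \tag{4}$$

where $Z(t)$ is the row vector of node activities and the entries of $\varepsilon(t)$ are independent standard Gaussians, across nodes and times. The matrix $C$ is real and symmetric, with $\rho<1$. Negative weights and self-loops are allowed. The lag-$s$ covariance of $Z$ is $C^{|s|}(I-C^2)^{-1}$.

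Let $X$ and $Y$ be disjoint sets of nodes, and stack their activities in a column vector. Diagonalising $C$ shows that this vector has lagged covariances and spectral density

$$\Omega(s)=\sum_j\frac{\lambda_j^{|s|}}{1-\lambda_j^2}\,u_ju_j^T,\qquad S(z)=\sum_{s\in\mathbb Z}\Omega(s)z^s=\sum_j\frac{u_ju_j^T}{|1-\lambda_jz|^2}, \tag{5}$$

where $z=e^{i\omega}$, the $u_j$ are real vectors, and $\lambda_j\in[\alpha,\beta]$.

More generally, call a stationary pair $(X,Y)$ *relaxational on* $[\alpha,\beta]\subset(-1,1)$ if its covariances are a finite sum of the form (5) and $\Omega(0)$ is positive definite. Then $S$ is positive definite on the unit circle. By the spectral theorem, this class includes any observables, with nonsingular covariance, of a stationary, irreducible, aperiodic and reversible finite Markov chain. There, the $\lambda_j$ are the eigenvalues of the transition matrix other than $1$.

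The process (4) also satisfies $\Omega(0)-\Omega(2)=I$. In particular,

$$\Omega(0)_{YX}=\Omega(2)_{YX}. \tag{6}$$

Let $\Sigma$ be the error covariance of the best linear one-step prediction of $(X,Y)$ from their joint past. Let $\Sigma^X$ and $\Sigma^Y$ be the error covariances when each is predicted from its own past. Geweke's directed and instantaneous measures [2] are

$$F_{X\to Y}=\ln\frac{\det\Sigma^Y}{\det\Sigma_{YY}},\quad F_{Y\to X}=\ln\frac{\det\Sigma^X}{\det\Sigma_{XX}},\quad F_{X\cdot Y}=\ln\frac{\det\Sigma_{XX}\det\Sigma_{YY}}{\det\Sigma}.$$

For Gaussian processes [3],

$$T_{X\to Y}:=I\big(X^-;Y(t+1)\,\big|\,Y^-\big)=\tfrac12F_{X\to Y},$$

where $X^-$ and $Y^-$ are the entire histories up to time $t$.

Below, $\int$ denotes the average over the unit circle. A *filter* is a scalar or matrix rational function $h=\sum_s h_sz^s$ with real coefficients and no poles on the circle. We write $\|h\|^2=\int\operatorname{tr}h^*h$, and $h_+$, $h_-$, $h_{\le0}$ for the parts with $s>0$, $s<0$, $s\le0$. A filter is *causal* if $h_-=0$, and *even* if $h_s=h_{-s}$ for all $s$.

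We use the spectral factorisation theorem [11, 12] in the following form. A positive definite rational spectral density can be written as $S=HH^*$, with $H$ and $H^{-1}$ causal filters, and

$$H_0H_0^T=\Sigma,\qquad \int\ln\det S=\ln\det\Sigma. \tag{7}$$

The same applies to the diagonal blocks $S_X$ and $S_Y$. We write $S_X=\phi\phi^*$, so that $\phi_0\phi_0^T=\Sigma^X$.

## III. Bounding the asymmetry of the pairwise transfer entropy

The results of this section are collected in Theorems 1 and 2. We first decompose the problem into pairs of scalar modes, and then relate the two Granger causalities to the positive and negative lags of a single filter.

Let $(X,Y)$ be relaxational on $[\alpha,\beta]$, and set $P(z)=(1-\alpha z)(1-\beta z)$. The inverse spectral density has an expansion similar to (5).

**Lemma 1.** *There are finitely many real vectors $v_i$ and numbers $\mu_i\in[\alpha,\beta]$ such that*

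$$S^{-1}=|P|^2\sum_i\frac{v_iv_i^T}{|1-\mu_iz|^2}.$$

The proof is given in Appendix A. The next lemma, proved in Appendix B, is the main technical step. It is a weighted projection inequality in the spirit of Helson and Szegő [13], with an explicit constant and a correction term adapted to (6).

**Lemma 2.** *Let $\lambda,\mu\in[\alpha,\beta]$ and $D(z)=(1-\lambda z)(1-\mu z)$. For an even scalar filter $g$, put*

$$c=\frac{gP}{D},\qquad m=\int\frac{2\sin^2\omega}{|1-\lambda z|^2}\,g.$$

*Then, for every $K\ge\max\big\{\frac{1-\alpha}{1-\lambda},\frac{1+\beta}{1+\lambda}\big\}$,*

$$\|c_+\|^2\le K\|c_-\|^2+(K-1)(2c_0m-m^2). \tag{8}$$

Note that $K\ge1$, and that $K=\kappa$ is admissible for every $\lambda\in[\alpha,\beta]$.

To sum (8) over modes, we need a version that is linear in the weight $|P/D|^2$. Write $\|h\|_{\lambda,\mu}=\|hP/D\|$. Let $k$ and $l$ be causal filters with $l_0=0$. Since $P/D$ is causal with constant term $1$,

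$$\|g-k\|_{\lambda,\mu}^2\ge\|c_-\|^2+(c_0-k_0)^2,\qquad \|g-l\|_{\lambda,\mu}^2\ge\|c_-\|^2+c_0^2.$$

Also, $2c_0m-m^2$ is bounded both by $2k_0m+(c_0-k_0)^2$ and by $c_0^2$. Adding $\|c_-\|^2+c_0^2$ to (8) therefore gives

$$\|g\|_{\lambda,\mu}^2\le K\|g-k\|_{\lambda,\mu}^2+\|g-l\|_{\lambda,\mu}^2+2(K-1)k_0m, \tag{9a}$$

$$\|g\|_{\lambda,\mu}^2\le \|g-k\|_{\lambda,\mu}^2+K\|g-l\|_{\lambda,\mu}^2. \tag{9b}$$

We now pass to matrices. Let $n=\dim X$, let $E=\binom{I_n}{0}$ select the columns belonging to $X$, and put $a_j=E^Tu_j$. For any filter $G$ of the same shape as $E$, Eq. (5) and Lemma 1 give

$$\|H^{-1}G\phi\|^2=\int\operatorname{tr}(G^*S^{-1}GS_X)=\sum_{i,j}\|v_i^TGa_j\|_{\lambda_j,\mu_i}^2. \tag{10}$$

Suppose that $G$ is even, and from now on let $c=H^{-1}G\phi$. The filters

$$G'=H(c_0+c_+)\phi^{-1},\qquad G''=Hc_+\phi^{-1}$$

are causal, and $G''_0=0$. Apply (9) with $K=\kappa$ to $g=v_i^TGa_j$, $k=v_i^TG'a_j$ and $l=v_i^TG''a_j$, and sum over $i,j$. By (10), the squared norms of $g$, $g-k$ and $g-l$ sum to $\|c\|^2$, $\|c_-\|^2$ and $\|c_{\le0}\|^2$. The products $k_0m$ sum to

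$$\sum_iv_i^T\Big[\int2\sin^2\!\omega\;GS_X\Big](G'_0)^Tv_i.$$

Subtracting $\|c_{\le0}\|^2$ from both sides, we obtain

$$\|c_+\|^2\le\kappa\|c_-\|^2\qquad\text{if }\int\sin^2\!\omega\;GS_X=0, \tag{11a}$$

$$\|c_+\|^2\le\|c_-\|^2+(\kappa-1)\|c_{\le0}\|^2\qquad\text{in all cases.} \tag{11b}$$

It remains to choose $G$. Sims [14] observed that feedback from $Y$ to $X$ appears as the non-causal part of the two-sided regression of $Y$ on $X$. This suggests taking

$$G=SES_X^{-1}-E\Gamma,$$

where $\Gamma$ is a constant invertible $n\times n$ matrix. This filter is even because $S$ is even. It gives

$$c=A-M,\qquad A=H^*E(\phi^*)^{-1},\qquad M=H^{-1}E\Gamma\phi.$$

Here $A_+=0$ and $M_-=0$, so $c_-=A_-$ and $c_+=-M_+$.

The negative lags are controlled by the transfer from $Y$ to $X$. We have $A^*A=I_n$ and $A_0^TA_0=\phi_0^{-1}\Sigma_{XX}\phi_0^{-T}$. Therefore

$$\|c_-\|^2=\operatorname{tr}(I_n-A_0^TA_0)\le-\ln\det A_0^TA_0=F_{Y\to X}. \tag{12}$$

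The positive lags control the transfer from $X$ to $Y$. The identity $\det(S^{-1})_{XX}=\det S_Y/\det S$ and its analogue for $\Sigma$ give

$$\det M^*M=(\det\Gamma)^2\,\frac{\det S_X\det S_Y}{\det S},\qquad \det M_0^TM_0=(\det\Gamma)^2\,\frac{\det\Sigma^X\det\Sigma_{YY}}{\det\Sigma}.$$

Provided that $M_0^TM_0\succeq I_n$, Eq. (7) and the concavity of $\ln\det$ now yield

$$F_{X\to Y}=\int\ln\frac{\det M^*M}{\det M_0^TM_0}\le\operatorname{tr}\Big[(M_0^TM_0)^{-1}\sum_{s\ge1}M_s^TM_s\Big]\le\|c_+\|^2. \tag{13}$$

Let $B=\phi_0^T(\Sigma^{-1})_{XX}\phi_0$. Then $\ln\det B=F_{Y\to X}+F_{X\cdot Y}$. Moreover $B\succeq I_n$, because $(\Sigma^{-1})_{XX}\succeq(\Sigma_{XX})^{-1}\succeq(\Sigma^X)^{-1}$. We use two choices of $\Gamma$.

First, take $\Gamma=I_n$. Then $M_0^TM_0=B$, so (13) applies. Also $GS_X=\binom{0}{S_{YX}}$, and

$$\int2\sin^2\!\omega\;S_{YX}=\Omega(0)_{YX}-\Omega(2)_{YX}.$$

Under (6), Eqs. (11a), (12) and (13) thus give $F_{X\to Y}\le\kappa F_{Y\to X}$.

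Second, take $\Gamma=\phi_0B^{-1/2}\phi_0^{-1}$. Then $M_0^TM_0=I_n$ and $A_0^TM_0=B^{-1/2}$, so

$$\|c_{\le0}\|^2=\|A-M_0\|^2=2\operatorname{tr}(I_n-B^{-1/2})\le\ln\det B=F_{Y\to X}+F_{X\cdot Y}.$$

This can be combined with (11b), (12) and (13) without assuming (6). We have proved the main result.

**Theorem 1.** *If $(X,Y)$ is relaxational on $[\alpha,\beta]$ and $\kappa$ is defined as in (1), then*

$$F_{X\to Y}\le\kappa F_{Y\to X}+(\kappa-1)F_{X\cdot Y}. \tag{14}$$

*If (6) also holds, then $F_{X\to Y}\le\kappa F_{Y\to X}$. In particular, (1) and (2) hold for any two disjoint sets of nodes in any stable undirected network (4).*

The constant $\kappa$ can diverge at the edge of stability. The divergence comes from narrow frequency bands around $\omega=0$ and $\omega=\pi$. Treating these bands separately gives the following result, proved in Appendix C.

**Theorem 2.** *Let $X$ and $Y$ be scalar processes forming a relaxational pair, on any interval. If $F_{Y\to X}+F_{X\cdot Y}\le1/50$, then*

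$$F_{X\to Y}\le6\sqrt{F_{Y\to X}+F_{X\cdot Y}}. \tag{15}$$

*For any two distinct nodes of any stable undirected network (4), Eq. (3) holds with no smallness assumption.*

## IV. Extremal networks and discussion

### A. Clustered motifs

#### 1. Calculation

Fix $-1<\alpha\le0\le\beta<1$. Consider a triangle on nodes $X,Y,W$, with self-loops $C_{XX}=\beta$, $C_{YY}=\alpha$, $C_{WW}=0$ and links $C_{XY}=\theta\gamma$, $C_{XW}=C_{YW}=\sqrt\gamma$. As $\gamma\to0$, its extreme eigenvalues tend to $\alpha$ and $\beta$. Eliminating $W$ gives

$$Y(t+1)=\alpha Y(t)+\gamma Y(t-1)+\gamma\,[\theta X(t)+X(t-1)]+\xi(t),$$

where $\xi(t)$ has variance $1+\gamma$ and is independent of $(X^-,Y^-)$. Hence

$$T_{X\to Y}=\frac12\ln\Big(1+\frac{\gamma^2}{1+\gamma}\operatorname{Var}\big[\theta X(t)+X(t-1)\,\big|\,Y^-\big]\Big).$$

The spectral density converges uniformly to that of two independent first-order autoregressions. It follows that

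$$T_{X\to Y}\sim\frac{\gamma^2}{2}\,\frac{1+\theta^2+2\theta\beta}{1-\beta^2},\qquad T_{Y\to X}\sim\frac{\gamma^2}{2}\,\frac{1+\theta^2+2\theta\alpha}{1-\alpha^2}.$$

For $\theta=1$, the ratio $T_{X\to Y}/T_{Y\to X}$ tends to $(1-\alpha)/(1-\beta)$. For $\theta=-1$, its reciprocal tends to $(1+\beta)/(1+\alpha)$.

#### 2. Discussion

The constant $\kappa$ is therefore optimal among networks with spectrum in $[\alpha,\beta]$, whenever $\alpha<0<\beta$. (Start from self-loops slightly inside the interval.) Taking $\beta=-\alpha=\rho$ shows that (2) is optimal for every $\rho$. The extremal structure is a direct link reinforced by a common parent, one of the clustered configurations highlighted in [6]. No larger network with the same spectral range can exceed the asymmetry approached by these three nodes.

### B. Hubs and low-degree nodes

#### 1. Calculation

Let $X$ be the centre of a star with $d$ leaves, link weight $\rho/\sqrt d$ and no self-loops. Let $Y$ be a leaf. The difference $X(t+1)-\rho^2X(t-1)$ is independent of $X^-$ and has variance $1+\rho^2$. Observing $Y$ reveals the share $\rho^2/d$ contributed by that leaf, so

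$$T_{Y\to X}=-\frac12\ln\Big(1-\frac{\rho^2}{d(1+\rho^2)}\Big).$$

In the other direction, $\Sigma_{YY}=1$ and $S_Y=1-\frac1d+\frac{1+\rho^2}{d\,|1-\rho^2z^2|^2}$. Eq. (7) gives

$$T_{X\to Y}=\ln\Bigg[\frac12\sum_\pm\sqrt{\Big(1-\frac1d\Big)(1\pm\rho^2)^2+\frac{1+\rho^2}{d}}\,\Bigg].$$

#### 2. Discussion

As $d\to\infty$ at fixed $\rho$,

$$T_{X\to Y}\sim\frac{\rho^2}{2d(1-\rho^2)},\qquad T_{Y\to X}\sim\frac{\rho^2}{2d(1+\rho^2)}.$$

Expanding in $\rho$ recovers the two in-degree terms of [6]. The limiting ratio $(1+\rho^2)/(1-\rho^2)$ is at least $\kappa/2$. Degree heterogeneity alone, with positive weights, thus comes within a factor of two of the largest possible asymmetry.

If instead $\rho\to1$ first and then $d\to\infty$, we find $T_{X\to Y}\sim(2d)^{-1/2}$ and $T_{Y\to X}\sim(4d)^{-1}$. Hence $T_{X\to Y}\sim\sqrt{2T_{Y\to X}}$. The exponent in (3) is optimal, and the best constant lies between $\sqrt2$ and $9$.

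### C. Further remarks

*Inference.* The bounds involve only the observed pair. If its exact TEs violate (3), then no stable undirected network (4) can generate the data, however many nodes are hidden. Otherwise, (2) gives a lower bound on the spectral radius of any such network. Independent white Gaussian measurement noise adds terms with $\lambda_j=0$ to (5) and preserves (6), so it leaves (2) intact.

*Source history.* Suppose only $X(t)$ is kept from the source, as in [6]. The triangle above then gives a TE of $\gamma^2(\theta+\beta)^2/[2(1-\beta^2)]+o(\gamma^2)$, with $\alpha$ replacing $\beta$ in the reverse direction. For $\theta=-\alpha$ and $\alpha\ne\beta$, the ratio diverges as $\gamma\to0$. Truncation can therefore create an asymmetry far beyond what the network supports. Since it can only lower the TE, (1) and (3) remain valid with the truncated quantity on the left.

*Continuous time.* Consider the Ornstein–Uhlenbeck process $dZ=-ZL\,dt+d\mathcal W$, with $L$ symmetric and positive definite and $\mathcal W$ a standard Brownian motion. Sampled at step $h$, it is relaxational, and $\kappa\to\lambda_{\max}(L)/\lambda_{\min}(L)$ as $h\to0$. The matrix $\Sigma$ lies between the observed blocks of $(2L)^{-1}(I-e^{-2hL})$ and $L^{-1}(I-e^{-hL})$. These are the errors of predicting from the whole network and of predicting no change. Both equal $hI+O(h^2)$, so $F_{X\cdot Y}=O(h^2)$. By (14), the rates $\dot T=\limsup_{h\to0}T/h$ satisfy

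$$\dot T_{X\to Y}\le\frac{\lambda_{\max}(L)}{\lambda_{\min}(L)}\,\dot T_{Y\to X}.$$

## V. Conclusion

In a stable undirected VAR(1) network, full-history pairwise information transfer is always reciprocated. The normalised net TE is at most the spectral radius, and between single nodes each TE is at most a constant times the square root of the other. Clustered motifs approach the first bound, and hubs realise the exponent in the second.

Several questions remain. We have not determined the best constant in (3), or the best form of (2) when all weights are positive. It would also be useful to have a sharp extension to directed networks, in which any excess over (1) is bounded by a measure of irreversibility.

## Appendix A: Proof of Lemma 1

The lemma is a matrix form of the classical closure of Stieltjes-type functions under inversion. We give a direct proof, using the duality argument familiar from the theory of two-phase composites [15].

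Let $p=|1-\alpha z|^2$ and $q=|1-\beta z|^2$. We have $|1-\lambda z|^2=1+\lambda^2-2\lambda\cos\omega$, and $\lambda/(1+\lambda^2)$ increases on $(-1,1)$. Up to positive constants, the functions $|1-\lambda z|^2$ with $\lambda\in[\alpha,\beta]$ are therefore exactly the convex combinations of $p$ and $q$. Thus (5) can be written as

$$S=V^T\big(p\Theta+q(I-\Theta)\big)^{-1}V,$$

where $\Theta$ is diagonal with entries in $[0,1]$, and $V$ is constant with full column rank. The claim is invariant under constant congruences of $S$, so we may assume $V^TV=I$.

On two copies of the space on which $\Theta$ acts, define

$$\Pi=\begin{pmatrix}\Theta&\sqrt{\Theta-\Theta^2}\\ \sqrt{\Theta-\Theta^2}&I-\Theta\end{pmatrix},\qquad Q=p\,\Pi+q\,(I-\Pi).$$

Since $\Pi$ is an orthogonal projection, $Q^{-1}=(q\Pi+p(I-\Pi))/(pq)$.

Label the range of $V$ in the first copy as block 1, its orthogonal complement in that copy as block 2, and the second copy as block 3. Let a subscript $[\cdot]$ denote a principal submatrix. Then $S=((Q_{[12]})^{-1})_{[1]}$. Applying the Schur complement formula twice,

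$$S^{-1}=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}=\Big(\big((Q^{-1})_{[13]}\big)^{-1}\Big)_{[1]}=pq\,\Big(\big(q\Pi_{[13]}+p(I-\Pi_{[13]})\big)^{-1}\Big)_{[1]}.$$

The matrix $\Pi_{[13]}$ is constant and symmetric, with eigenvalues in $[0,1]$. Diagonalising it and using $pq=|P|^2$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

We reduce (8) to an inequality in three real variables, show that it is concave in $\mu$, and verify it at the two endpoints.

**Reduction.** For a real polynomial $Q=1-\sigma z+\tau z^2$ and a scalar filter $h$, put

$$q_s=\frac{1-\tau}{2}\sum_\pm Q(\pm1)(h_{s+1}\pm h_s)^2.$$

Expanding gives $(\bar Qh)_s^2-(Qh)_{s+2}^2=q_s-q_{s+1}$, where $\bar Q(z)=Q(1/z)$. Hence

$$\sum_{s\ge1}(\bar Qh)_s^2=q_1+\sum_{s\ge3}(Qh)_s^2. \tag{B1}$$

Let $r=g/|D|^2$, which is even, and set $x=Pr$ and $y=Dr$. Then $c=\bar Dx$, $\bar c=\bar Py$ and $Dx=Py$. Write $p_\pm=P(\pm1)$ and $d_\pm=D(\pm1)$, and define

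$$\delta=y_0-y_2=(1-\lambda\mu)(r_0-r_2),\qquad \eta_\pm=p_\pm(y_2\pm y_1),$$

$$e=(Py)_3,\qquad R=\sum_{s\ge3}(Py)_s^2\ge e^2.$$

Because $r$ is even, $x_2\pm x_1=p_\pm(r_0\pm r_1)-(r_0-r_2)$, and the same holds for $y$ with $d_\pm$ in place of $p_\pm$. Therefore

$$d_\pm(x_2\pm x_1)=\eta_\pm+\frac{(p_\pm-d_\pm)\delta}{1-\lambda\mu}.$$

Applying (B1) to $(D,x)$ and to $(P,y)$ gives $\|c_+\|^2=U+R$ and $\|c_-\|^2=V+R$, with

$$U=\frac12\sum_\pm\frac{[(1-\lambda\mu)\eta_\pm+(p_\pm-d_\pm)\delta]^2}{(1-\lambda\mu)\,d_\pm},\qquad V=\frac{1-\alpha\beta}{2}\sum_\pm\frac{\eta_\pm^2}{p_\pm}.$$

Next, $c_0=(\bar Py)_0=\delta+\frac12(\eta_++\eta_-)$. The weight defining $m$ is the real part of $(1-z^2)/(1-\lambda z)$. Since $g$ is even,

$$m=\int\bar y\,(1-\mu z)(1-z^2)=\delta-\mu(y_1-y_3),\qquad y_1-y_3=\tfrac12(\eta_+-\eta_-)-e.$$

Thus $c_0-m=\Lambda-\mu e$, where $\Lambda=\frac12[(1+\mu)\eta_++(1-\mu)\eta_-]$. By Cauchy–Schwarz, $(\Lambda-\mu e)^2\le\Lambda^2/(1-\mu^2)+e^2$. Hence

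$$R+2c_0m-m^2\ge c_0^2-\frac{\Lambda^2}{1-\mu^2}=\frac12\sum_\pm\Big[(\delta+\eta_\pm)^2-\frac{\eta_\pm^2}{1\mp\mu}\Big]=:W.$$

The right side of (8) minus its left side equals $KV-U+(K-1)(R+2c_0m-m^2)$. As $K\ge1$, it suffices to prove

$$KV-U+(K-1)W\ge0 \tag{B2}$$

for all real $\delta,\eta_+,\eta_-$.

**Concavity.** Fix $\delta,\eta_\pm,\lambda$ and $K$, and let $\mu$ vary in $[\alpha,\beta]$. Then $V$ is constant and $W$ is concave. We claim that $U$ is convex.

Recall that $d_\pm=(1\mp\lambda)(1\mp\mu)$. For $\lambda\ne0$, the function $U$ is rational in $\mu$ and bounded at infinity, with at most simple poles at $\pm1$ and $1/\lambda$. Its partial fraction expansion is

$$U=\text{const}+\sum_\pm\frac{[(1\mp\lambda)\eta_\pm+p_\pm\delta]^2}{2(1\mp\lambda)^2}\,\frac1{1\mp\mu}+\frac{2\delta^2P(\lambda)(\lambda-\alpha)(\beta-\lambda)}{(1-\lambda^2)^2}\,\frac1{1-\lambda\mu}. \tag{B3}$$

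To obtain the last coefficient, note that $d_\pm=\mp(1\mp\lambda)^2/\lambda$ at $\mu=1/\lambda$. At that point,

$$\sum_\pm\frac{(p_\pm-d_\pm)^2}{d_\pm}=\frac{\lambda p_-^2}{(1+\lambda)^2}-\frac{\lambda p_+^2}{(1-\lambda)^2}-4\alpha\beta=\frac{4P(\lambda)(\lambda-\alpha)(\beta-\lambda)}{(1-\lambda^2)^2}.$$

Since $\lambda\in[\alpha,\beta]$, all three coefficients in (B3) are nonnegative, so $U$ is convex. The case $\lambda=0$ follows by continuity, unless $\alpha=\beta=0$, when there is nothing to vary. The left side of (B2) is therefore concave in $\mu$, and we need only check $\mu\in\{\alpha,\beta\}$.

**Endpoints.** Let $\mu$ be one endpoint and $b$ the other, so that $p_\pm=(1\mp\mu)(1\mp b)$. The identity

$$\frac{1-st}{(1\mp s)(1\mp t)}=\frac1{1\mp s}+\frac1{1\mp t}-1$$

gives

$$2V=\sum_\pm\Big(\frac1{1\mp b}+\frac1{1\mp\mu}-1\Big)\eta_\pm^2,$$

$$2U=\sum_\pm\Big[\Big(\frac1{1\mp\lambda}+\frac1{1\mp\mu}-1\Big)\eta_\pm^2+2\Big(\frac{1\mp b}{1\mp\lambda}-1\Big)\eta_\pm\delta\Big]+\frac{2(\lambda-b)^2}{1-\lambda^2}\,\delta^2.$$

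Put $\zeta_\pm=\eta_\pm+(1\mp b)\delta$. Adding $2W$ to each expression, we find

$$2(V+W)=\sum_\pm\frac{\zeta_\pm^2}{1\mp b},\qquad 2(U+W)=\sum_\pm\frac{\zeta_\pm^2}{1\mp\lambda}.$$

By assumption, $K\ge(1\mp b)/(1\mp\lambda)$ for both signs. Hence $U+W\le K(V+W)$, which is (B2). ∎

## Appendix C: Proof of Theorem 2

**Relaxational pairs.** Enlarge $[\alpha,\beta]$ to a symmetric interval inside $(-1,1)$, and use the construction of Section III with $\Gamma=1$. Then $G=(0,g)^T$ with $g=S_{YX}/S_X$. Put

$$f=F_{Y\to X}+F_{X\cdot Y},\qquad \Delta=e^f-1,\qquad \ell=\ln\frac{S_XS_Y}{\det S}.$$

We have $S_X\,G^*S^{-1}G=e^\ell-1$, and (7) gives $\int\ell=F_{X\to Y}+f$. Since $A_0^TM_0=1$,

$$\|c_{\le0}\|^2=\|A-M_0\|^2=B-1=\Delta.$$

Fix $0<\gamma<1$ and move the modes of $X$ away from $\pm1$ by defining

$$\tilde S_X=\sum_j\frac{a_j^2}{|1-(1-\gamma)\lambda_jz|^2}.$$

For $|\lambda|<1$,

$$(1-\gamma)|1-\lambda z|^2\le|1-(1-\gamma)\lambda z|^2\le\Big(1+\frac{\gamma}{|\sin\omega|}\Big)^2|1-\lambda z|^2.$$

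The first inequality holds because the difference is $\gamma(1-(1-\gamma)\lambda^2)$. The second follows from the triangle inequality and $|1-\lambda z|\ge|\sin\omega|$. With $\chi=(1+\gamma/|\sin\omega|)^{-2}$, we obtain $\chi S_X\le\tilde S_X\le S_X/(1-\gamma)$.

Lemma 2 applies to the moved modes with $K=2/\gamma$. Use (9b) for these modes with $k=l=v_i^TG''a_j$, and sum over $i,j$. The two bounds on $\tilde S_X$ give

$$\int\chi\,(e^\ell-1)\le\frac{1+2/\gamma}{1-\gamma}\,\Delta.$$

Also, $\ln(\chi e^\ell)\le\chi e^\ell-1$ gives $\ell\le\chi(e^\ell-1)+J(\gamma/|\sin\omega|)$, where

$$J(y)=2\ln(1+y)+(1+y)^{-2}-1.$$

The function $J$ is increasing, and $\sin\omega\ge2\omega/\pi$ on $[0,\pi/2]$. Substituting $y=\pi\gamma/(2\omega)$ and integrating by parts,

$$\int J\Big(\frac{\gamma}{|\sin\omega|}\Big)\le\gamma\int_0^\infty\frac{J(y)}{y^2}\,dy=\gamma\int_0^\infty\frac{2(2+y)}{(1+y)^3}\,dy=3\gamma.$$

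Consequently,

$$F_{X\to Y}\le3\gamma+\frac{1+2/\gamma}{1-\gamma}\,\Delta.$$

Choose $\gamma=\sqrt\Delta/(1+\sqrt\Delta)$, or let $\gamma\to0$ if $\Delta=0$. This gives $F_{X\to Y}\le\sqrt\Delta\,(5+5\sqrt\Delta+3\Delta)$. If $f\le1/50$, then $\Delta\le1.02f$ and $\sqrt\Delta\le0.143$, and (15) follows.

**Networks.** For the process (4), we can bound $F_{X\cdot Y}$ in terms of $F_{Y\to X}$. The identity $\Omega(0)-\Omega(2)=I$ gives $\sum_ja_j^2=1$ and $\int|1-z^2|^2S_Y=2$. It also shows that predicting a node by its value two steps earlier has error variance $2$, so $\Sigma^X,\Sigma^Y\le2$. The driving noise ensures $\Sigma_{YY}\ge1$.

Define the causal filters

$$\psi=(1-z^2)\sum_j\frac{a_j^2}{1-\lambda_jz},\qquad \Phi=\frac{\psi\,H_Y}{\phi},$$

where $H_Y$ is the row of $H$ belonging to $Y$. By Cauchy–Schwarz, $|\psi|^2\le|1-z^2|^2S_X$, so $\|\Phi\|^2\le2$. Moreover, $\operatorname{Re}\psi=2\sin^2\!\omega\,S_X$ and $\Phi c=\psi g$. Hence (6) gives

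$$0=\int\Phi c=\sum_{s\ge0}\Phi_sc_{-s}.$$

Put $u=|\Phi_0|^2=\Sigma_{YY}/\Sigma^X\ge\frac12$ and $w=e^{-F_{Y\to X}}$. Then $\|c_-\|^2=1-w$ by (12), and $\Phi_0c_0=\Sigma_{YX}/\Sigma^X$. Another application of Cauchy–Schwarz gives

$$uw\,(1-e^{-F_{X\cdot Y}})=(\Phi_0c_0)^2\le(2-u)(1-w).$$

Dividing by $u$ and adding $1-w$, we find

$$1-e^{-f}\le4(1-w)\le4F_{Y\to X}=8T_{Y\to X}.$$

If $T_{Y\to X}\le1/500$, this implies $f\le8T_{Y\to X}/(1-8T_{Y\to X})\le9T_{Y\to X}<1/50$. Then (15) gives $T_{X\to Y}\le3\sqrt f\le9\sqrt{T_{Y\to X}}$. Otherwise, $9\sqrt{T_{Y\to X}}>0.4>\frac12\ln(\Sigma^Y/\Sigma_{YY})=T_{X\to Y}$. ∎

## Appendix D: Failure of reciprocity in Boolean networks

Consider four nodes $X,Y,W_1,W_2$ with states $\pm1$, updated in parallel by the Glauber rule. A node in local field $h$ independently takes the value $s$ with probability $e^{sh}/(2\cosh h)$. For constants $J,b\ne0$, let

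$$h_X=J(W_1+W_2),\qquad h_Y=J(W_1-W_2),$$

$$h_{W_1}=b+J(X+Y),\qquad h_{W_2}=b+J(X-Y).$$

The couplings are symmetric, so the stationary chain is reversible [16]. The network is bipartite, so the law of $(X,Y)(t+1)$ given $(X^-,Y^-)$ depends only on $(X,Y)(t-1)$.

Flipping $Y(t-1)$ exchanges the fields on $W_1$ and $W_2$, which leaves the law of $W_1(t)+W_2(t)$ unchanged. The conditional law of $X(t+1)$ therefore depends only on $X(t-1)$, and $T_{Y\to X}=0$. On the other hand,

$$\mathbb E\big[Y(t+1)\,\big|\,X^-,Y^-\big]=\frac{\tanh(2J)\sinh(2J)\;Y(t-1)}{2\cosh b\,\cosh\big(b+2JX(t-1)\big)}.$$

This depends on $X(t-1)$. Both values of $X(t-1)$ have positive probability given $Y^-$, because that update is noisy and cannot affect $Y$ before time $t+1$. Hence $T_{X\to Y}>0$, however weak the coupling.
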